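# Exact Asymptotics of Weighted ℓ₁ Estimation in High-Dimensional Gaussian Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Distance-based penalty weights for vector autoregressions have been justified by comparing upper bounds on the estimation error. We determine the error itself, up to $o(1)$. Consider a stationary Gaussian process on $m$ sites, observed for $N$ steps with $\log m=o(N)$, whose spectral density is uniformly well conditioned and Lipschitz. The fitted lag order is fixed. The penalties satisfy a growth condition, which for $m=O(N)$ holds whenever they are at least of order $N^{-1/2}$. We prove that every Lipschitz function of an estimated row concentrates at its mean in a Gaussian denoising problem, specified by the unique solution of two equations in the frequency domain. No sparsity, separability, time reversibility or strong convexity is assumed. As one consequence, we exhibit a model in which remote, independent sites cause the LASSO to give a coefficient of constant size to a nonexistent reversed edge, and spatial weights remove it. As another, forward cross-validation with a vanishing validation fraction and a short gap attains the best forecast risk on a subexponential tuning grid, up to $o(1)$.

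## 1. Introduction

A vector autoregression (VAR) on $m$ series has order $m^2$ coefficients, so it is usually fitted with a penalty. The theory of such estimators, developed by Basu and Michailidis (2015) and Kock and Callot (2015) among others, consists mainly of upper bounds. These are informative when the transition matrices are sparse enough to be estimated consistently.

When the series are recorded at spatial sites, the transition matrices describe a directed network, and distances carry information about its edges. Schweinberger, Babkin and Ensor (2017) used this information by truncation. Wang, Safikhani, Zhu and Matteson (2020) instead proposed an $\ell_1$ penalty whose weights increase with distance and lag; see also Bai (2026). Under exact sparsity, their $\ell_2$ error bound is up to three times smaller than the corresponding bound for the LASSO.

A smaller upper bound does not say which estimator is better, or by how much. Moreover, the main simulations of Wang et al. use 100 sites, 70 time points and, in some cases, dense rows. In such a regime the error need not be small. They also leave open the theory of tuning in ultra-high dimension.

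This paper gives an exact description of their estimator in that regime. Theorem 1 shows that each estimated row behaves like the solution of a penalized denoising problem. This yields the estimation error and forecast risk of every admissible choice of weights. The denoising problem contains a drift that has no counterpart for independent data, and Theorem 2 shows that this drift can create a false edge of constant size. Theorem 3 treats tuning. All three results assume Gaussian data, a well-conditioned spectrum, a fixed lag order and a growth condition on the penalties.

For independent observations, exact asymptotics of the LASSO are due to Bayati and Montanari (2012), Thrampoulidis, Oymak and Hassibi (2015), Miolane and Montanari (2021), and Celentano, Montanari and Wei (2023). For dependent observations, Atanasov, Zavatone-Veth and Pehlevan (2024) study ridge regression with separable covariance. Tieplova, Lahiry and Barbier (2025) compute the mutual information in a regression on independent AR(1) covariates with exogenous noise. The closest tools are the Gaussian min-max theorems of Akhtiamov et al. (2024) and Mallory, Huang and Austern (2025). There is also a recent version for matrix variables (arXiv:2612.44434), which we do not use.

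The condition of Mallory et al. forces $\mathrm{Cov}(X_{it},X_{jt'})=\mathrm{Cov}(X_{it'},X_{jt})$. Directed networks generally violate this identity. In addition, the response in an autoregression is a shifted column of the design. To our knowledge, the exact behavior of $\ell_1$ estimation along a VAR trajectory has not been obtained before.

In the frequency domain the design becomes complex Gaussian, and Gordon's inequality does not apply to it directly. Our main technical step bounds the law of a randomly perturbed minimizer by $e^{o(N)}$ times its law under a real design (Lemma 5). A change of measure then extends the conclusion to all near-minimizers. The density formula we use is of Kac–Rice type; Asgari, Montanari and Saeed (2025) applied that method to convex estimation with independent data. Studying fixed-point equations through a convex problem over random vectors is an idea we take from Celentano et al. (2023).

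**Outline of the Paper:** Section 2 states the assumptions and the main theorem. Sections 3 and 4 apply it to network detection and tuning, and Section 5 concludes. All proofs are in the supplement.

**Notation:** We write $|\cdot|$ for the Euclidean norm and identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $u'v$ is the real inner product. For a function $\psi$ on $[0,\pi]$, put $\langle\psi\rangle=\pi^{-1}\int_0^\pi\psi$ and $\|\psi\|=\langle\psi^2\rangle^{1/2}$. For a random vector, $\|V\|=(E|V|^2)^{1/2}$. For a matrix, $\|\cdot\|$ is the spectral norm. Positive constants $c,C$ may change from line to line.

## 2. Weighted ℓ₁ Estimation Along One Trajectory

Let $X_t\in\mathbb R^m$ be a centered stationary Gaussian process. The main example is
$$X_t=\Phi_1X_{t-1}+\dots+\Phi_{p_0}X_{t-p_0}+\varepsilon_t,\qquad \varepsilon_t\overset{iid}\sim N(0,\Sigma).\tag{2.1}$$
We fit order $p$, which need not equal $p_0$, and put $q=mp$. The equation for site $s$ is estimated by any minimizer $\hat\beta\in\mathbb R^q$ of
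$$L(\beta)=\frac1{2N}\sum_{t=1}^N\Big(X_{st}-\sum_{l=1}^p\beta_l'X_{t-l}\Big)^2+h(\beta).\tag{2.2}$$
The estimator of Wang et al. has $h(\beta)=\sum_j\lambda_j|\beta_j|$, where $j=(l,s')$ and $\lambda_j=\lambda_Nw_{l,ss'}/2$.

### 2.1 Model Assumption

The order $p$ is fixed, while the process and the penalty may depend on $N$. For each $N$ we allow a collection of pairs $(s,h)$, such as all sites and all tuning values. The results are uniform over this collection.

**Assumption 1.** We have $\log m=o(N)$. For a constant $\kappa\ge1$, the spectral density $f(\omega)=\sum_k\mathrm{Cov}(X_{t+k},X_t)e^{-ik\omega}$ satisfies
$$\kappa^{-1}I\preceq f(\omega)\preceq\kappa I,\qquad \|f(\omega)-f(\tilde\omega)\|\le\kappa|\omega-\tilde\omega|.$$

For a stable model (2.1) of fixed order, the condition on $f$ holds if the singular values of $\Sigma$, and those of $I-\sum_l\Phi_lz^l$ on $|z|=1$, are bounded away from zero and infinity.

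**Assumption 2.** The penalty $h:\mathbb R^q\to[0,\infty)$ is convex, $h(0)=0$, and $h(\beta)\ge\sum_j\lambda_j|\beta_j|$ with $\lambda_j\ge0$. Put
$$d_N(t)^2=\sup_{(s,h)}\ \frac1N\sum_{j=1}^q\exp(-t^2N\lambda_j^2/2).$$
We require:

(i) $\lim_{t\to\infty}\limsup_Nd_N(t)=0$;

(ii) if $p\ge2$, then $\sup_Nd_N(t)<\infty$ for every $t>0$.

This holds in each of the following cases.

- $m=O(N)$ and $\min_j\lambda_j\ge cN^{-1/2}$.
- $p=1$ and $\min_j\lambda_j\ge c\sqrt{\log(e+m/N)/N}$.
- The $j$th smallest penalty is at least $N^{-1/2}G(j/N)$, where $G$ is a fixed positive nondecreasing function with $G(y)^2/\log y\to\infty$ as $y\to\infty$.

The last case includes the weights $\exp(l\,d_{ss'}/d_0)$ with $\lambda_N\ge cN^{-1/2}$, provided that, for some fixed $k$, at most $CN(1+d/d_0)^k$ sites lie within distance $d$ of any site.

### 2.2 Exact Asymptotics

Define
$$A_\beta(\omega)=e_s-\sum_{l=1}^pe^{il\omega}\beta_l,\qquad u_\beta(\omega)=f(\omega)^{1/2}A_\beta(\omega)=b(\omega)-B(\omega)\beta .$$
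Here $B(\omega)$ is a real $2m\times q$ matrix. The matrix $F=B'B$ has blocks $\mathrm{Re}\{e^{i(l'-l)\omega}f(\omega)\}$. The function $|u_\beta|^2$ is the spectral density of the forecast error of $\beta$. The one-step forecast risk on an independent copy of the process is therefore $\mathrm{Risk}(\beta)=\langle|u_\beta|^2\rangle$.

Given continuous functions $a:[0,\pi]\to(0,1]$ and $\tau\ge0$ with $\tau\not\equiv0$, consider the denoising problem
$$\beta^\circ(\xi)=\arg\min_\beta\Big\{\tfrac12\langle a|u_\beta|^2\rangle-\xi'\beta+h(\beta)\Big\},\qquad \xi\sim N\big(0,\ N^{-1}\langle a^2\tau^2F\rangle\big).\tag{2.3}$$
Both $\langle aF\rangle$ and $\mathrm{Cov}\,\xi$ are positive definite. So $\beta^\circ$ is Lipschitz in $\xi$ and almost surely differentiable. We require $(a,\tau)$ to solve
$$\tau(\omega)^2=E|u_{\beta^\circ}(\omega)|^2,\qquad \frac1{a(\omega)}=1+\frac1N\operatorname{tr}\Big\{F(\omega)\,E\frac{\partial\beta^\circ}{\partial\xi}\Big\}.\tag{2.4}$$

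**Theorem 1.** Under Assumptions 1 and 2, equations (2.4) have a unique solution for all large $N$. For every $\delta>0$ there is $c>0$ such that, for all large $N$ and every 1-Lipschitz function $\varphi:\mathbb R^q\to\mathbb R$,
$$P\big\{|\varphi(\hat\beta)-E\varphi(\beta^\circ)|>\delta\text{ for some minimizer }\hat\beta\text{ of (2.2)}\big\}\le e^{-cN}.$$

**Corollary 1.** Under the same assumptions, let $\beta^*$ be deterministic with bounded norm, for example the true row when $p\ge p_0$. For every $\delta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,
$$\big|\,|\hat\beta-\beta^*|^2-E|\beta^\circ-\beta^*|^2\big|\le\delta,\qquad \big|\mathrm{Risk}(\hat\beta)-\langle\tau^2\rangle\big|\le\delta .$$

**Remarks.** (a) The conclusions hold simultaneously for all $m$ equations and for $e^{o(N)}$ weight functions. The forecasting gain of one weight function over another is thus the difference between their values of $\langle\tau^2\rangle$, up to $o(1)$.

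(b) If $m=O(N)$, Theorem 1 applies to $N^{-1}\sum_j\psi_j(\sqrt N\hat\beta_j)$ for uniformly Lipschitz $\psi_j$. This covers the scaled $\ell_1$ error and smoothed counts of false zeros and false nonzeros.

(c) Suppose $p=p_0=1$, and put $a_k=\langle a\cos k\omega\rangle$. Up to an additive constant, the first term in (2.3) equals
$$\tfrac12(\beta-\beta^*)'\langle aF\rangle(\beta-\beta^*)-(\beta-\beta^*)'\sum_{k\ge1}a_k\Phi_1^{k-1}\Sigma e_s .$$
For independent data $a$ is a scalar, and the second term is absent. Along a trajectory, the fit can use more degrees of freedom at some frequencies than at others. The second term then moves the estimate along the coordinates *downstream* of site $s$. It is a high-dimensional relative of the bias of Nickell (1981).

## 3. Network Detection

Consider (2.1) with $p=p_0=1$ and $\Sigma=I$, and write $\Phi=\Phi_1$. Fix $\theta\ne0$ and $\alpha\in(0,1)$. Let $\Phi_{21}=\theta$, let $\Phi_{jj}=\alpha$ for $j\ge3$, and let all other entries be zero.

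Site 1 then drives site 2, and the remote sites $3,\dots,m$ are independent of both. We estimate the equation for site 1, whose true coefficients all vanish.

**Theorem 2.** In this model, suppose that $m\ge c_0N$, that $\log m=o(N)$, and that
$$c_0\log(e+m/N)\le N\lambda^2\le2\log(e+m/N)+C_0$$
for constants $c_0,C_0>0$.

(a) For the LASSO, $h(\beta)=\lambda\sum_j|\beta_j|$, there is $c>0$ such that $P(\hat\Phi_{12}/\theta\le-c)\to1$. Also $\max_{j\ge3}|\hat\Phi_{1j}|\to0$ in probability.

(b) Keep the penalty $\lambda$ at sites 1 and 2, and multiply it at the remote sites by weights whose minimum tends to infinity. Then $|\hat\beta|\to0$ in probability.

**Remarks.** (a) The false edge $2\to1$ survives every vanishing threshold. If $m\asymp N$, it appears at every penalty level $\lambda\asymp N^{-1/2}$.

(b) This cannot happen with $N$ independent copies of the pair $(X_{t-1},X_t)$. There the response is symmetric and independent of the design, so $\hat\Phi_{12}$ has a symmetric law.

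(c) A much larger common penalty would also remove the edge in this example. The point of part (b) is that the local penalties are unchanged. The local error is caused by fitting noise at remote sites.

## 4. Selection of Tuning Parameters

Wang et al. choose the order, the weight constant and $\lambda_N$ by forward cross-validation, and then refit on all the data. Kock, Pedersen and Sørensen (2024) give error bounds for a different data-driven penalty. Here we compare with the best candidate directly. We modify the procedure of Wang et al. in two ways: the validation fraction tends to zero, and a gap is left, as in Burman, Chow and Nolan (1994).

Let $\mathcal A$ be a finite set of candidates, each specifying an order $p\le p_{\max}$ and a penalty for every site. Here $p_{\max}$ is fixed.

1. Fit each candidate on the first $N-n$ time points.
2. Skip the next $\lceil\sqrt N\rceil$ points.
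3. Let $\hat\imath$ minimize the squared one-step forecast error on the remaining points, averaged over sites.

Write $\hat\beta_{s,i}$ for candidate $i$ refitted at site $s$ on all $N$ points.

**Theorem 3.** Suppose that Assumption 1 holds and that the collection of candidates satisfies Assumption 2. If $\sqrt N+\log(m|\mathcal A|)=o(n)$ and $n=o(N)$, then, in probability,
$$\frac1m\sum_s\mathrm{Risk}_s(\hat\beta_{s,\hat\imath})-\min_{i\in\mathcal A}\frac1m\sum_s\mathrm{Risk}_s(\hat\beta_{s,i})\to0 .$$

**Remark.** A suitable $n$ exists whenever $\log(m|\mathcal A|)=o(N)$. No estimate of $\Sigma$ is used, and no candidate needs to be consistent.

## 5. Conclusion and Discussion

Under Assumptions 1 and 2, weighted $\ell_1$ estimation along one Gaussian trajectory is described by the two functions $a$ and $\tau$. They determine the effect of spatial weights, including a drift that is absent for independent data.

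The description is exact on the scale of order one. For a consistent estimator it gives no rate, and it does not cover discontinuous quantities such as the exact support size. We have not treated growing lag orders or non-Gaussian innovations, and we do not know whether Assumption 2(ii) can be dropped.

# Supplementary Material: Detailed Proofs

We follow an arbitrary sequence of triples $(s,h,\varphi)$, which gives the stated uniformity. Constants $c,C$ never depend on the auxiliary parameters $K,\mu,\eta$ introduced below. By Assumption 1, $b$ and $B$ are bounded and Lipschitz, and
$$\kappa^{-1}(1+|\beta|^2)\le\mathrm{Risk}(\beta)\le\kappa(1+|\beta|^2).$$

Two elementary facts will be used. First, if $\zeta$ is centered Gaussian with $\mathrm{Var}\,\zeta_j\le\sigma^2/N$, then for all $\beta$ and $t>0$,
$$|\zeta'\beta|\le\sigma\Big(t\sum_j\lambda_j|\beta_j|+Y|\beta|\Big),\qquad EY^2\le d_N(t)^2.\tag{S1}$$
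To see this, take $Y^2=\sum_j(|\zeta_j|/\sigma-t\lambda_j)_+^2$ and use $E(|N(0,1)|-x)_+^2\le e^{-x^2/2}$.

Second, let $T\ge0$ be a cosine polynomial of degree at most $3p$, and let $\Omega\subset[0,\pi]$ have measure at least $c$. The Remez inequality gives
$$\sup T\le C\int_\Omega T.\tag{S2}$$

## S1. A variational problem

Let $W$ be a standard Brownian motion in $\mathbb R^{2m}$ on $[0,\pi]$. Let $g_0\sim N(0,I_q)$ be independent of $W$, and put $g=\eta g_0/\sqrt N$. For $\psi\in L^2[0,\pi]$ define
$$\xi(\psi)=(\pi N)^{-1/2}\int_0^\pi\psi B'\,dW\ \sim\ N\big(0,N^{-1}\langle\psi^2F\rangle\big).$$
For a square-integrable function $V\in\mathbb R^q$ of $(W,g_0)$, put $\tau_V(\omega)=(E|u_V(\omega)|^2)^{1/2}$. Define $\ell_V\in L^2$ by $\langle\psi\ell_V\rangle=E\,\xi(\psi)'V$ for all $\psi$, and let
$$\mathcal E(V)=\tfrac12\|(\tau_V-\ell_V)_+\|^2+Eh(V).$$
This functional is convex and lower semicontinuous, and $\mathcal E(0)\le\kappa/2$.

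**Lemma 1.** For large $N$, $\mathcal E$ attains its minimum $\mathcal E^\circ$ at $V^\circ=\beta^\circ(\xi(\rho))$, where $(a,\tau)$ solves (2.4) and $\rho=a\tau=\tau-\ell_{V^\circ}$. Moreover:

- $\|V^\circ\|\le C$ and $\rho\le\tau\le C$;
- the set $\Omega=\{\rho\ge c\}$ has measure at least $c$;
- the eigenvalues of $\langle aF\rangle$ and $\langle\rho^2F\rangle$ lie in $[c,C]$.

*Proof.* By (S1), $\|\ell_V\|\le\sqrt\kappa\,\{tEh(V)+d_N(t)\|V\|\}$. Fix $t$ with $d_N(t)\le1/(2\kappa)$ for large $N$. Then
$$\|(\tau_V-\ell_V)_+\|\ge\|\tau_V\|-\|\ell_V\|\ge\frac{(1+\|V\|^2)^{1/2}}{2\sqrt\kappa}-C\,Eh(V).\tag{S3}$$
So sublevel sets of $\mathcal E$ are uniformly bounded, and a minimizer $V^\circ$ exists. Write $\tau,\ell$ for $\tau_{V^\circ},\ell_{V^\circ}$, and put $\rho=(\tau-\ell)_+$.

Reversing the sign of $dW$ on $\{\ell<0\}$ produces a vector with the law of $V^\circ$ and with $|\ell|$ in place of $\ell$. Minimality therefore forces $\ell\ge0$, so $\rho\le\tau\le C$.

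By convexity,
$$\mathcal E((1-\epsilon)V^\circ)\le\tfrac12\|\rho+\epsilon\tau_0\|^2+(1-\epsilon)Eh(V^\circ).$$
Letting $\epsilon\downarrow0$ gives $Eh(V^\circ)\le\sqrt\kappa\|\rho\|$. With (S3) this yields $\|\rho\|\ge c$, and the claim about $\Omega$ follows.

The function $\tau$ has finitely many zeros, because $e_s'EA_{V^\circ}$ is a polynomial in $e^{i\omega}$ with constant term one. Put $a=\rho/\tau\in[0,1]$. Both $a$ and $\rho$ are bounded below on $\Omega$. Applying (S2) to $|\sum_le^{il\omega}\beta_l|^2$ gives the eigenvalue bounds.

The first-order condition at $V^\circ$ is
$$Eh(V)-Eh(V^\circ)\ge E\{\xi(\rho)+\langle aB'u_{V^\circ}\rangle\}'(V-V^\circ)\quad\text{for all }V.$$
Thus $V^\circ$ minimizes the expectation of the strongly convex objective in (2.3), with $\xi=\xi(\rho)$. Hence $V^\circ=\beta^\circ(\xi(\rho))$.

Gaussian integration by parts gives $\ell=\rho\chi$, where $\chi=N^{-1}\operatorname{tr}(F\,E\,\partial\beta^\circ/\partial\xi)$. We have $\chi\ge0$ because $\beta^\circ$ is the gradient of a convex function. Now $\rho=(\tau-\rho\chi)_+$ implies $\rho=\tau/(1+\chi)=\tau-\ell$. After modification of $a$ on a null set, this is (2.4). ∎

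By Lemma 1, $\beta^\circ$ is $C$-Lipschitz in $\xi$ and $\mathrm{Cov}\,\xi\preceq CI/N$. So Lipschitz functions of $V^\circ$ have Gaussian concentration at scale $N^{-1/2}$. Fix a constant $R\ge\|V^\circ\|+2$.

**Lemma 2.** For large $N$ the following hold.

(a) For each $\delta>0$ there is $c(\delta)>0$, independent of $N$, such that $\|V-V^\circ\|\ge\delta$ implies $\mathcal E(V)\ge\mathcal E^\circ+c(\delta)$.

(b) The solution of (2.4) is unique.

(c) If $\eta$ is small and $\|V\|\le R$, then $\mathcal E(V)-Eg'V\ge\mathcal E^\circ-C\eta^2$.

*Proof.* Let $\tilde\xi$ have the law of $\xi(\rho)$ and any joint law with $V$, and put $\tilde V=\beta^\circ(\tilde\xi)$. The vector $\tilde\xi+\langle aB'u_{\tilde V}\rangle$ is a subgradient of $h$ at $\tilde V$. Taking expectations in the subgradient inequality gives
$$Eh(V)-E\tilde\xi'V+\langle aE\,u_V'u_{\tilde V}\rangle\ \ge\ Eh(V^\circ)-\langle\rho\ell\rangle+\langle\rho\tau\rangle=\mathcal E^\circ+\tfrac12\|\rho\|^2.\tag{S4}$$
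Take $\tilde\xi=\xi(\rho)$ and put $\nu=E\,u_V'u_{V^\circ}/\tau^2$, so that $|\nu|\tau\le\tau_V$. Then (S4) gives
$$\mathcal E(V)-\mathcal E^\circ\ge\tfrac12\|(\tau_V-\ell_V)_+-\rho\|^2+\langle\rho(\tau_V-\nu\tau)\rangle.\tag{S5}$$

(a) Consider any sequence of instances, with $N$ not necessarily diverging, along which $\mathcal E(V)-\mathcal E^\circ\to0$. We show that $\|V-V^\circ\|\to0$.

By (S3), $\|V\|$, $Eh(V)$ and $\sup\tau_V$ are bounded, and so is $\nu$ on $\Omega$. Since
$$E|u_V-\nu u_{V^\circ}|^2=\tau_V^2-\nu^2\tau^2\le2\tau_V(\tau_V-\nu\tau),$$
inequality (S5) implies
$$\int_\Omega E|A_V-\nu A_{V^\circ}|^2\to0.\tag{S6}$$
It suffices to prove that $\int_\Omega(\nu-1)^2\to0$. Indeed, then $\int_\Omega E|A_V-A_{V^\circ}|^2\to0$, and (S2) gives $\|V-V^\circ\|\to0$.

If $p=1$, the imaginary part of $e^{-i\omega}(A_V-\nu A_{V^\circ})$ is $(\nu-1)\sin\omega\;e_s$. The claim follows from (S6) and the boundedness of $\nu$.

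If $p\ge2$, consider the cosine polynomials $Q=E|A_{V^\circ}|^2$ and $P=E\,A_V'A_{V^\circ}$. On $\Omega$ we have $Q\ge c$. By (S6), $P/Q-\nu\to0$ in $L^2(\Omega)$. Write
$$QA_V-PA_{V^\circ}=\sum_{k=-p}^{2p}e^{ik\omega}U_k,\qquad U_k\in\mathbb R^m .$$
Then (S6) and (S2) give $\|U_k\|\to0$. For $\|\psi\|\le1$, the definition of $\ell_V$ gives
$$\langle\psi(Q\ell_V-P\ell)\rangle=-\sum_kE\,\zeta_k'U_k,\qquad \zeta_k'x:=(\pi N)^{-1/2}\int\psi\,(e^{ik\omega}f^{1/2}x)'dW .$$

Put $\bar\lambda_j=\min_l\lambda_{(l,j)}$ for $j\ne s$, and $\bar\lambda_s=0$. Each $U_k$ is a combination, with bounded coefficients, of $e_s$ and the lag blocks of $V$ and $V^\circ$. Hence $E\sum_j\bar\lambda_j|U_{kj}|\le C$. Applying (S1) with $\bar\lambda$,
$$\|Q\ell_V-P\ell\|\le Ct+C\{d_N(t)+1\}\max_k\|U_k\|\qquad\text{for every }t>0 .$$
By Assumption 2(ii), the left side tends to zero. So $\ell_V-\nu\ell\to0$ in $L^2(\Omega)$.

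By (S5), also $\tau_V-\nu\tau\to0$ and $(\tau_V-\ell_V)_+-\rho\to0$ in $L^2(\Omega)$. Together these give $(\nu_+-1)\rho\to0$ in $L^2(\Omega)$, which proves the claim.

(b) For any solution of (2.4), integration by parts shows that $V=\beta^\circ(\xi(a\tau))$ satisfies $\tau_V-\ell_V=a\tau$. The derivation of (S5) uses only this fact, so $V$ minimizes $\mathcal E$. By (a), $V=V^\circ$, and this determines $\tau$ and $a$.

(c) Let $\langle\rho^2F\rangle\succeq cI$ and $t^2=1-\eta^2/c$. There is a centered Gaussian vector $\zeta$, independent of $(W,g_0)$, such that $\tilde\xi=t\xi(\rho)+g+\zeta$ has the law of $\xi(\rho)$. Use $x_+^2/2\ge t\rho x-\rho^2/2$, then (S4) and Cauchy–Schwarz:
$$\mathcal E(V)-Eg'V\ge t\langle\rho\tau_V\rangle-\tfrac12\|\rho\|^2-E\tilde\xi'V+Eh(V)\ge\mathcal E^\circ-(1-t)\langle\rho\tau_V\rangle .$$
The last term is at most $C\eta^2$. ∎

## S2. Reduction to frequency bands

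Let $\mathcal K=\{\beta:|\beta|\le R,\ h(\beta)\le\kappa\}$ and $v_\beta=(1,-\beta')'$. Let $Y$ be a centered Gaussian matrix with at most $N$ rows, whose entries have a joint covariance matrix of norm at most $\sigma^2$. Then:

> **(G)** The variables $\sup_{\mathcal K}|Yv_\beta|/(\sigma\sqrt N)$ and $\sup_{\mathcal K}|g'\beta|/\eta$ have bounded moments of every order, and exceed $C$ with probability at most $e^{-2N}$.

For the first mean, Jensen's inequality reduces the claim to independent entries, where Chevet's inequality and (S1) apply. The second mean is bounded by (S1). The rest is Gaussian concentration.

Fix $K$. Split $[0,\pi]$ into equal intervals $I_1,\dots,I_K$ with midpoints $\omega_k$. Put $u_k=u_\beta(\omega_k)$, $B_k=B(\omega_k)$ and $n_K=\lfloor N/(2K)\rfloor-1$. Define
$$L^{\mathbb C}(\beta)=\frac1{2N}\sum_k|G_k^{\mathbb C}u_k|^2+h(\beta),\qquad L^{\mathbb R}(\beta)=\frac1{2N}\sum_k|G_k^{\mathbb R}u_k|^2+h(\beta).$$
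Here $G_k^{\mathbb C}\in\mathbb C^{n_K\times m}$ and $G_k^{\mathbb R}\in\mathbb R^{2n_K\times2m}$ have independent $N(0,1)$ real coordinates, independent of $g$.

Consider the minimum of $L$, $L^{\mathbb C}$ or $L^{\mathbb R}$ over a nonempty compact set $S\subset\mathcal K$, with or without the term $-g'\beta$. It has bounded second moment. On the event in (G), it is $C/\sqrt N$-Lipschitz in the underlying standard Gaussian variables. By Lipschitz extension, for fixed $x\in(0,1]$ and large $N$,
$$P(|\min-E\min|>x)\le e^{-cx^2N}.\tag{S7}$$

**Lemma 3.** For large $N$ and every such $S$, $\ |E\min_SL-E\min_SL^{\mathbb C}|\le CK^{-1/2}$.

*Proof.* Let $Z$ have rows $(X_{st},X_{t-1}',\dots,X_{t-p}')$, so that $L=|Zv_\beta|^2/(2N)+h$. Its covariance $T$ is block Toeplitz with a bounded Lipschitz symbol $f_z$. Let $Z^c$ have the block circulant covariance $T^c$ whose symbol is:

- $f_z(\omega_k)$ at Fourier frequencies in $I_k\cap(0,\pi)$;
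- the complex conjugate at their negatives;
- $f_z$ itself at $0$ and $\pi$.

After a discrete Fourier transform, the objective built from $Z^c$ is $L^{\mathbb C}$ plus $O(K)$ independent nonnegative terms. Evaluating these at the minimizer of $L^{\mathbb C}$ shows that they change the expected minimum by $O(K/N)$. It remains to compare $Z$ with $Z^c$.

Take a Fejér mean of $f_z$, of order $M=M(K)$, with uniform error at most $1/K$. Its Toeplitz and circulant matrices $T_M,T_M^c$ are within $C/K$ of $T,T^c$. Let $\vartheta_t=\pi/2$ within distance $M$ of either end of the sample, and let $\vartheta_t$ decrease linearly to zero over the next $\sqrt N$ points. Put $D=\mathrm{diag}(\cos\vartheta_t)$ and $\bar D=\mathrm{diag}(\sin\vartheta_t)$, acting on the time index.

The blocks of $T_M-DT_MD-\bar DT_M\bar D$ are those of $T_M$ multiplied by $1-\cos(\vartheta_t-\vartheta_{t'})$. This is the IMS localization formula, and it shows that the matrix has norm $O(M^3/N)$. The same holds for $T^c_M$. Moreover $DT_MD=DT^c_MD$. So, for large $N$,
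$$\|T^c-DTD-\bar DT^c\bar D\|\le\sigma^2:=C/K .$$
Consequently $Z^c+Y_1$ has the law of $DZ+\bar DZ^c+Y_2$, where the summands on each side are independent, $\mathrm{Cov}\,Y_1=\sigma^2I$ and $\mathrm{Cov}\,Y_2\preceq2\sigma^2I$.

By (G), adding $Y_1$ changes the expected minimum by at most $C\sigma$. On the other side, evaluate the objective at a minimizer of $L$ over $S$. Since $|DZv|\le|Zv|$ and $\bar D$ has $o(N)$ nonzero entries, the expected value is at most $E\min_SL+C\sigma^2+o(1)$. This proves one inequality. Exchanging $Z$ and $Z^c$ proves the other. ∎

## S3. The real design

Put $S_\delta=\{\beta\in\mathcal K:\varphi(\beta)\ge E\varphi(V^\circ)+\delta\}$. Minima over the empty set are $+\infty$.

**Lemma 4.** For fixed large $K$, small $\eta$, and large $N$:

(a) $E\min_{\mathcal K}L^{\mathbb R}\le\mathcal E^\circ+C/K$;

(b) $E\min_{S_\delta}L^{\mathbb R}\ge\mathcal E^\circ+c(\delta)-C/K$;

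(c) $E\min_{\mathcal K}(L^{\mathbb R}-g'\beta)\ge\mathcal E^\circ-C\eta^2-C/K$.

*Proof.* We use the block form of Gordon's theorem (Mallory et al., 2025, Theorem 5(i) and Remark 6). Let $S$ be compact, let $\psi$ be continuous, and let $y$ range over a closed ball. Put
$$\mathcal P=\min_{\beta\in S}\max_y\Big\{\sum_ky_k'G^{\mathbb R}_ku_k+\psi(\beta,y)\Big\}.$$
Define $\mathcal Q$ by replacing $y_k'G^{\mathbb R}_ku_k$ with $|u_k|\tilde\gamma_k'y_k+|y_k|\gamma_k'u_k$, for independent standard Gaussian vectors $\gamma_k,\tilde\gamma_k$. Then $P(\mathcal P\le x)\le2^KP(\mathcal Q\le x)$. If $S$ is convex and $\psi$ is convex–concave, then also $P(\mathcal P\ge x)\le2^KP(\mathcal Q\ge x)$.

Take $\psi=h(\beta)-N|y|^2/2$ and let the ball increase to the whole space. The auxiliary objective becomes
$$\frac1{2N}\sum_k\big(|u_k||\tilde\gamma_k|+\gamma_k'u_k\big)_+^2+h(\beta).$$
We have $|\tilde\gamma_k|^2/N\to1/K$ and $\gamma_k'b(\omega_k)=O_P(1)$. By (S1), this objective therefore differs by $o_P(1)$, uniformly on $\mathcal K$, from
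$$\Lambda(\beta)=\frac1{2K}\sum_k(|u_k|-\xi_k'\beta)_+^2+h(\beta),\qquad \xi_k=\sqrt{K/N}\,B_k'\gamma_k .$$
For (c), apply the comparison conditionally on $g$. By (S7), it suffices to prove the three bounds for $\Lambda$, with probability tending to one.

Realize $\gamma_k$ as the normalized increment of $W$ over $I_k$, and put
$$\mathcal E_K(V)=\frac1{2K}\sum_k\{\tau_V(\omega_k)-E\xi_k'V\}_+^2+Eh(V).$$
Suppose $\|V\|+Eh(V)\le C$. Define $\tilde\ell_V$ as $\ell_V$ was defined, with $B$ replaced by $B_k$ on $I_k$. By (S1), $\|\tilde\ell_V-\ell_V\|\le C/K$. Also $|\tau_V-\tau_V(\omega_k)|\le C/K$ on $I_k$. The average of $\tilde\ell_V$ over $I_k$ is $E\xi_k'V$, so Jensen's inequality gives
$$\mathcal E_K(V)\le\mathcal E(V)+C/K.\tag{S8}$$
If $V$ depends only on $(\gamma_1,\dots,\gamma_K,g_0)$, then $\tilde\ell_V$ is constant on each $I_k$, and also
$$\mathcal E_K(V)\ge\mathcal E(V)-C/K.\tag{S9}$$

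*Lower bounds.* Cover $S_\delta$, or $\mathcal K$, by compact subsets on each of which every $|u_k|$ varies by at most $1/K$. Their number is bounded in terms of $K$. On one such subset, let $V$ be a measurable minimizer of $\Lambda$, or of $\Lambda-g'\beta$. Jensen's inequality and (S9) give
$$E\Lambda(V)\ge\mathcal E_K(V)-C/K\ge\mathcal E(V)-C/K .$$
If $V$ takes values in $S_\delta$, then $\|V-V^\circ\|\ge E\varphi(V)-E\varphi(V^\circ)\ge\delta$. Thus Lemma 2(a) and (c) bound the expected minimum on each subset. These minima concentrate, by the argument for (S7). This proves (b) and (c).

*Upper bound.* By the minimax theorem, $\min_{|\beta|\le R}\Lambda=\max_{x\in\mathbb R_+^K}\mathcal M(x)$, where
$$\mathcal M(x)=\min_{|\beta|\le R}\Big[\frac1K\sum_k\big\{x_k(|u_k|-\xi_k'\beta)-x_k^2/2\big\}+h(\beta)\Big].$$
Taking $\beta=0$ shows that only $|x|\le C\sqrt K$ matters. For such $x$, $\mathcal M(x)$ is $C/\sqrt N$-Lipschitz in $(\gamma_k)$. Its Lipschitz constant in $x$ has mean $e^{o(N)}$, because $\log m=o(N)$. A union bound over a net of $e^{o(N)}$ points gives
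$$\max\mathcal M\le\max E\mathcal M+o_P(1).$$

Now take $V=V^\circ1\{|V^\circ|\le R\}$. By concentration, $\|V-V^\circ\|\le e^{-cN}$, so $\|\ell_V-\ell\|\le\sqrt{\kappa q/N}\,e^{-cN}\to0$. Hence $\mathcal E(V)\le\mathcal E^\circ+o(1)$. Substituting $V$ for $\beta$ and using (S8),
$$E\mathcal M(x)\le\mathcal E_K(V)\le\mathcal E^\circ+C/K+o(1).$$
For large $K$ this is below $3\kappa/4$. Since $h\le\Lambda$, the minimizer over the ball then lies in $\mathcal K$ with probability tending to one. This proves (a). ∎

## S4. Comparing the complex and real designs

For $\bullet\in\{\mathbb C,\mathbb R\}$, let $\tilde\beta$ and $\Psi$ be the minimizer and minimum over $\mathcal K$ of
$$L^\bullet(\beta)+\tfrac\mu2|\beta|^2-g'\beta .\tag{S10}$$

**Lemma 5.** Fix $K$ and $\mu,\eta>0$. Let $\mathcal B\subset\mathbb R^{q+1}$ be closed, with closed $N^{-1/3}$-neighborhood $\mathcal B^+$. Then
$$P_{\mathbb C}\{(\tilde\beta,\Psi)\in\mathcal B\}\le e^{o(N)}P_{\mathbb R}\{(\tilde\beta,\Psi)\in\mathcal B^+\}+e^{-N}.$$

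*Proof.* **Step 1: a density formula.** Extend $h|_{\mathcal K}$ by $+\infty$ and replace it with a Moreau envelope $\bar h$, which is convex with Lipschitz gradient. As the envelope parameter tends to zero, the minimizer and minimum converge to $(\tilde\beta,\Psi)$ for every realization. None of the bounds below depends on this parameter. Put
$$H^\bullet(\beta)=\frac1{2N}\sum_k|G^\bullet_ku_k|^2+\bar h(\beta)+\frac\mu2|\beta|^2 .$$
The map $\nabla H^\bullet$ is a bi-Lipschitz bijection of $\mathbb R^q$, and it sends the minimizer to $g$. Let $p_g$ be the density of $g$. Given the design, the minimizer has density
$$p_g(\nabla H^\bullet(\beta))\,\det\nabla^2H^\bullet(\beta).\tag{S11}$$
When the minimizer is $\beta$, the minimum is $H^\bullet(\beta)-\beta'\nabla H^\bullet(\beta)$. We compare the expectations of (S11) under the two designs at a fixed $\beta$. For almost every $\beta$, $\bar h$ is twice differentiable and all $u_k$ are nonzero.

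**Step 2: a coupling at $\beta$.** Let $\hat u_k=u_k/|u_k|$, let $J$ denote multiplication by $i$, and let $P_k$ project onto $\{\hat u_k,J\hat u_k\}^\perp$. In both designs, $r_k=|G_k^\bullet\hat u_k|$ has the chi distribution with $2n_K$ degrees of freedom. Rotate the rows, unitarily or orthogonally, so that $G_k^\bullet\hat u_k=r_ke_1$.

Let each occurrence of $y$ below stand for a fresh standard Gaussian vector in $\mathbb R^{2m}$, and put $x_k=r_k\hat u_k+P_ky$. The matrix of the quadratic form $v\mapsto|G_k^\bullet v|^2$ is a sum of outer products of the following vectors.

- *Complex design:* $x_k$, $Jx_k$, and $n_K-1$ pairs $(P_ky,P_kJy)$, with the same $y$ within a pair.
- *Real design:* $x_k+z_kJ\hat u_k$, where $z_k\sim N(0,1)$ is independent, and $2n_K-1$ vectors $(I-\hat u_k\hat u_k')y$.

Use the same $(r_k,x_k)$ in both designs and condition on them. Only the first vector in each list fails to be orthogonal to $u_k$. Therefore $H^{\mathbb R}(\beta)=H^{\mathbb C}(\beta)$, the gradient $\nabla H^{\mathbb C}(\beta)$ is determined, and
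$$\nabla H^{\mathbb R}(\beta)=\nabla H^{\mathbb C}(\beta)+\Delta,\qquad \Delta=-\frac1N\sum_kr_k|u_k|z_kB_k'J\hat u_k .$$

Call $(\beta,G^{\mathbb C})$ *regular* if
$$|\beta|<R+1,\qquad \sum_k|G^{\mathbb C}_ku_k|^2<CN,\qquad \max_k\|G^{\mathbb C}_k\|^2<C(N+m).$$
This is an open condition. By (G) and the usual bound on Gaussian matrix norms, it holds at $\tilde\beta$ with probability at least $1-e^{-N}$. It implies $\sum_kr_k^2|u_k|^2\le CN$ and $|x_k|^2\le C(N+m)$. We assume these bounds, and $|\beta|<R+1$, in the next two steps.

**Step 3: the Gaussian factor.** Restrict the real design to $\max_k|z_k|\le1$, an event of probability at least $2^{-K}$. On this event $|\Delta|\le C\sqrt{K/N}$, so the two expressions for the minimum differ by $O(\sqrt{K/N})$. The law of $\Delta$ is symmetric, and for every $v$,
$$\tfrac12\{p_g(v+\Delta)+p_g(v-\Delta)\}\ge p_g(v)e^{-N|\Delta|^2/(2\eta^2)}\ge p_g(v)e^{-CK/\eta^2}.$$

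**Step 4: the determinant.** Each vector $v$ in the lists adds $B_k'vv'B_k/N$ to a Hessian that is at least $\mu I$. Removing all $x_k$ and $Jx_k$ divides the complex determinant by at most
$$\{1+C(N+m)/(N\mu)\}^{2K}=e^{o(N)}.$$

For the real design, remove the first vector and one other in each band, and replace the remaining vectors by $P_ky$. This can only lower the expected determinant, because
$$E\det(M+vv')=\det M\,(1+\operatorname{tr}M^{-1}\mathrm{Cov}\,v)$$
for positive definite $M$ and centered $v$. What remains does not depend on $(z_k)$.

The lists now differ only in having pairs $(P_ky,P_kJy)$ in place of pairs $(P_ky,P_k\tilde y)$, with $\tilde y$ independent of $y$. Exchange the pairs one at a time. Condition on the rest of the Hessian, $M\succeq\mu I$, and put
$$\Pi=N^{-1}P_kB_kM^{-1}B_k'P_k,\qquad 0\preceq\Pi\preceq\frac C{N\mu}I .$$
A pair multiplies $\det M$ by $(1+y'\Pi y)(1+\tilde y'\Pi\tilde y)-(y'\Pi\tilde y)^2$. For independent $\tilde y$, the mean of this factor is
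$$(1+\operatorname{tr}\Pi)^2-\operatorname{tr}\Pi^2\ \ge\ 1+2\operatorname{tr}\Pi .$$
For $\tilde y=Jy$, its mean is at most
$$(1+\operatorname{tr}\Pi)^2+2\operatorname{tr}(\Pi J'\Pi J)\ \le\ (1+\operatorname{tr}\Pi)^2+2\operatorname{tr}\Pi^2 .$$
The ratio is at most $1+3\operatorname{tr}\Pi^2/(1+2\operatorname{tr}\Pi)\le1+\tfrac32\|\Pi\|$. There are at most $N$ pairs, so the total ratio is at most $e^{C/\mu}$.

**Step 5: integration.** Combine Steps 3 and 4, and integrate over $(r_k,x_k)$ and $\beta$. For the smoothed problems, the probability that the complex solution is regular and within $N^{-1/2}$ of $\mathcal B$ is at most $e^{o(N)}$ times the probability that the real solution lies in $\mathcal B^+$. Let the envelope parameter tend to zero. Since regularity is open and $\mathcal B^+$ is closed, Fatou's lemma gives the claim. ∎

## S5. Proof of Theorem 1 and Corollary 1

Existence and uniqueness are in Lemmas 1 and 2. We first transfer the optimal value to the complex design.

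By Lemma 4(c) and (S7), if $K\ge\eta^{-2}$, then the real problem (S10) with $\mu=\eta^2$ has $\Psi\ge\mathcal E^\circ-C\eta^2$ outside an event of exponentially small probability. By Lemma 5, with probability tending to one,
$$\min_{\mathcal K}(L^{\mathbb C}-g'\beta)\ge\mathcal E^\circ-C\eta^2.\tag{S12}$$
Similarly, use Lemma 4(a), (G) and Lemma 5 with both perturbation parameters equal to $\epsilon$. For small $\epsilon$ and $K\ge1/\epsilon$, with probability tending to one,
$$\min_{\mathcal K}L^{\mathbb C}\le\mathcal E^\circ+C\epsilon.\tag{S13}$$

Fix $\delta>0$ and suppose that $S_\delta$ is nonempty. By Lemma 4(a), (b) and (S7), there is $c_1\in(0,1)$, depending on $\delta$ but not on $K$, such that for large $K$ and then large $N$,
$$P\Big(\min_{S_{\delta/4}}L^{\mathbb R}\le\min_{\mathcal K}L^{\mathbb R}+c_1\Big)\le e^{-c_1N}.$$
Take $\eta$ small and $\mu=\eta\sqrt{c_1}/(2R)$. By (G), the perturbation in (S10) is at most $C\eta$ on $\mathcal K$, outside an event of probability $e^{-2N}$. Hence $P_{\mathbb R}(\tilde\beta\in S_{\delta/4})\le2e^{-c_1N}$. Lemma 5 gives
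$$P_{\mathbb C}(\tilde\beta\in S_{\delta/2})\le e^{-c_1N/2}.\tag{S14}$$

We now pass from perturbed minimizers to near-minimizers. Let $\beta^\flat$ be a measurable minimizer of $L^{\mathbb C}$ over $S_\delta$. It is independent of $g$. Put
$$\beta^\sharp=\arg\min_{\beta\in\mathcal K}\Big\{L^{\mathbb C}(\beta)+\frac\mu2|\beta-\beta^\flat|^2-g'\beta\Big\}.$$
This is $\tilde\beta$ with $g$ replaced by $g+\mu\beta^\flat$. Given the design, the likelihood ratio of this shift has second moment
$$\exp(N\mu^2|\beta^\flat|^2/\eta^2)\le e^{c_1N/4}.$$
By Cauchy–Schwarz and (S14), $P(\beta^\sharp\in S_{\delta/2})\le e^{-c_1N/8}$. So $|\beta^\sharp-\beta^\flat|\ge\delta/2$ with probability tending to one. On this event and (S12),
$$L^{\mathbb C}(\beta^\flat)-g'\beta^\flat\ \ge\ L^{\mathbb C}(\beta^\sharp)-g'\beta^\sharp+\frac{\mu\delta^2}8\ \ge\ \mathcal E^\circ-C\eta^2+\frac{\mu\delta^2}8 .$$

Since $\mu$ is linear in $\eta$, we can fix $\eta$ so small that $c_2:=\mu\delta^2/8-C\eta^2$ is positive. Also $g'\beta^\flat\to0$ in probability, by independence. Choose $\epsilon$ in (S13) with $C\epsilon\le c_2/2$. Then (S7) gives, for every large $K$,
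$$E\min_{S_\delta}L^{\mathbb C}-E\min_{\mathcal K}L^{\mathbb C}\ge c_2/2-o(1).$$
The constant $c_2$ does not depend on $K$. For $K$ large enough, Lemma 3 therefore leaves a gap of at least $c_2/4$ for $L$. By (S7), with probability at least $1-e^{-cN}$, no minimizer of $L$ over $\mathcal K$ lies in $S_\delta$. The same argument applies to $-\varphi$.

It remains to remove the constraint. Apply the result to $\varphi=|\cdot|$ with $\delta=1$, and note that $L(0)<\kappa$ outside an event of exponentially small probability. Every minimizer over $\mathcal K$ then has $|\beta|<R$ and $h(\beta)<\kappa$, so it lies in the interior of $\mathcal K$. By convexity, these points are exactly the global minimizers. This proves Theorem 1.

For Corollary 1, apply the theorem to $|\beta-\beta^*|$ and $\mathrm{Risk}(\beta)^{1/2}$. Both are $C$-Lipschitz. Evaluated at $\beta^\circ$, they have bounded means and variances $O(1/N)$. Finally, $E\,\mathrm{Risk}(\beta^\circ)=\langle\tau^2\rangle$. ∎

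## S6. Proof of Theorem 2

Assumptions 1 and 2 hold, and $\lambda\to0$. Put $f_\alpha=(1+\alpha^2-2\alpha\cos\omega)^{-1}$. Then
$$|u_\beta|^2=|1-\beta_1e^{i\omega}-\theta\beta_2e^{2i\omega}|^2+\beta_2^2+f_\alpha\sum_{j\ge3}\beta_j^2 .$$
So (2.3) separates. For $j\ge3$,
$$\beta^\circ_j=\frac{\operatorname{sign}(\xi_j)(|\xi_j|-\lambda_j)_+}{\langle af_\alpha\rangle},\qquad \xi_j\sim N(0,\sigma^2/N),\qquad \sigma^2=\langle a^2\tau^2f_\alpha\rangle .$$
By Lemma 1, $\sigma^2$ and $\langle af_\alpha\rangle$ lie in $[c,C]$. The first two coordinates contribute $O(1/N)$ to (2.4). Hence, uniformly in $\omega$,
$$a=\frac1{1+xf_\alpha}+O(1/N),\qquad x=\frac{\sum_{j\ge3}P(|\xi_j|>\lambda_j)}{N\langle af_\alpha\rangle}.$$
We have $x\le C$, because $a\ge c$ on $\Omega$.

Since $\xi_1$, $\xi_2$ and $\lambda$ tend to zero, $(\beta_1^\circ,\beta_2^\circ)$ is within $o(1)$ in $L^2$ of the solution of
$$a_0\beta_1+\theta a_1\beta_2=a_1,\qquad \theta a_1\beta_1+(1+\theta^2)a_0\beta_2=\theta a_2 ,$$
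where $a_k=\langle a\cos k\omega\rangle$. This solution satisfies
$$\frac{\beta_2}\theta=\frac{a_0a_2-a_1^2}{(1+\theta^2)a_0^2-\theta^2a_1^2}.\tag{S15}$$

(a) We first show that $x\ge c$. Suppose that $x\to0$ along a subsequence. Then $a\to1$ and $(\beta_1^\circ,\beta_2^\circ)\to0$, so $\tau^2\ge1-o(1)$ uniformly. Since $\langle f_\alpha\rangle=1/(1-\alpha^2)>1$, eventually $\sigma\ge\sigma_0$ for a constant $\sigma_0>1$. With $y=m/N\ge c_0$, the Gaussian lower tail bound gives
$$x\ge\frac{c\,y\,(e+y)^{-1/\sigma_0^2}}{\sqrt{\log(e+y)}}\ge c,$$
a contradiction. Thus $x\in[c,C]$.

Now
$$\frac1{1+xf_\alpha}=1-\frac x{x+1+\alpha^2-2\alpha\cos\omega}.$$
The last fraction is a multiple of a Poisson kernel, and its Fourier coefficients are positive and continuous in $x$. So $a_2\le-c$, while $a_0\ge c$. The denominator in (S15) lies in $[a_0^2,1+\theta^2]$. Hence $E\beta_2^\circ/\theta\le-c$. Also $E\max_{j\ge3}|\beta_j^\circ|\le C\sqrt{\log m/N}\to0$. Apply Theorem 1 to $\varphi=\beta_2$ and to $\varphi=\max_{j\ge3}|\beta_j|$.

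(b) Both $x$ and $\sum_{j\ge3}E(\beta_j^\circ)^2$ are at most
$$\frac CN\sum_{j\ge3}\exp\{-N\lambda_j^2/(2\sigma^2)\},$$
which now tends to zero. So $a\to1$ and $E|\beta^\circ|^2\to0$. Apply Theorem 1 to $\varphi=|\cdot|$. ∎

## S7. Proof of Theorem 3

Let $\hat\beta^{tr}$ and $\hat\beta$ be the training and full-sample estimates for one site and one candidate. We show that the validation error equals $\mathrm{Risk}(\hat\beta)+o_P(1)$, uniformly over sites and candidates. The theorem then follows.

Replacing $N$ by $N-n$ in $\mathcal E$ only multiplies $\ell_V$ by $\sqrt{N/(N-n)}=1+o(1)$. By (S1) and (S3), the minimizer for sample size $N-n$ therefore minimizes $\mathcal E$ up to $o(1)$. By Lemma 2(a), the two minimizers are within $o(1)$ in $L^2$, and so the two values of $\langle\tau^2\rangle$ differ by $o(1)$. Corollary 1 and a union bound give, uniformly,
$$\mathrm{Risk}(\hat\beta^{tr})-\mathrm{Risk}(\hat\beta)=o_P(1).$$

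Let $Z_v$ consist of the $n'=n-\lceil\sqrt N\rceil$ validation rows of $Z$. Write $Z_v=Y+Z_\perp$, where $Y$ is its conditional mean given the training observations.

The cross-covariance between $Z_v$ and the training observations involves only lags of at least $\sqrt N-p$. It is therefore unchanged if we subtract from $f$ its Fejér mean of order $\lfloor\sqrt N/2\rfloor$. So its norm is at most $C\log N/\sqrt N$. The training observations have covariance at least $\kappa^{-1}I$, and hence
$$\|\mathrm{Cov}\,Y\|\le C\log^2N/N .$$
The proof of Theorem 1 shows that $\hat\beta^{tr}\in\mathcal K$ outside an event of exponentially small probability. By (G), outside another such event, $|Yv_{\hat\beta^{tr}}|^2\le C\log^2N=o(n')$.

The matrix $Z_\perp$ is independent of $\hat\beta^{tr}$. Given $\hat\beta^{tr}\in\mathcal K$, the vector $Z_\perp v_{\hat\beta^{tr}}$ is Gaussian with covariance of bounded norm, and its expected squared length is $n'\{\mathrm{Risk}(\hat\beta^{tr})+o(1)\}$. By Gaussian concentration, the validation error differs from $\mathrm{Risk}(\hat\beta^{tr})$ by more than $\delta$ with probability at most $e^{-c_\delta n}$. Since $\log(m|\mathcal A|)=o(n)$, a union bound completes the proof. ∎
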